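# SQUARE-ROOT BOUNDS ON BREAKPOINTS AND COMPARISON ROUNDS FOR MINIMUM COST FLOW WITH SMALL COSTS OR SMALL CAPACITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimum cost flow problems with $n$ nodes and $m$ arcs, $m'$ of them capacitated, in which half of the data is integral and the other half is real and depends affinely on a parameter. If the costs are fixed integers of total absolute value $\Gamma\ge1$ and the capacities are finite, the optimum value has at most $2^{O(\sqrt{m\log(\Gamma+1)})}$ linear pieces. If the supplies and finite capacities are fixed integers of total absolute value $B\ge 1$, it has at most $2^{O(\sqrt{(n+m')\log(mB)}\,\log^{3/2}m)}$ pieces.

The first bound matches Carstensen's examples and shows that the worst case for parametric maximum flow is $2^{\Theta(\sqrt m)}$. The second lowers the bound for the parametric assignment problem from $2^{O(n)}$ to $2^{O(\sqrt n\log^2n)}$.

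We also count rounds of polynomially many comparisons, allowing randomization and charging nothing for computation between rounds. In this model a minimum cut with real capacities takes $\Theta(\sqrt m/\log m)$ expected rounds, and an optimum assignment with real costs takes $O(\sqrt n\log n)$.

## 1. Introduction

Orlin [1989] solved the minimum cost flow problem with $O((n+m')\log n)$ shortest path computations, using only additions, subtractions and comparisons. He asked how far the difficulty of the problem stems from the size of its numbers. He also conjectured that randomization could bring the parallel time down to $n$ times a polylogarithmic factor.

The two extremes are fairly well understood. When all numbers are polynomially bounded integers, the problem has polylogarithmic randomized parallel time (Karp, Upfal and Wigderson [1986]). When none is restricted, the optimum value can have $2^{\Omega(n)}$ breakpoints along a line of instances (Zadeh [1973]), even in sparse networks (Disser and Skutella [2019]). Mulmuley [1999] showed that many breakpoints force many parallel arithmetic steps; see also Seiller, Pellissier and Léchine [2018].

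The best known special cases lie between these extremes. The maximum flow problem has small costs and arbitrary capacities, and the assignment problem has small capacities and arbitrary costs. For such problems the strongly polynomial parallel bounds have stayed close to linear or above it. For example, the recent maximum flow algorithm of Karczmarz and Pilarski [2026] still calls Orlin's algorithm as a subroutine of low depth.

The number of breakpoints has also been unsettled. For maximum flow, Carstensen [1983a] constructed dense networks with $2^{\Omega(n)}$ breakpoints. In terms of the number of arcs, this left a gap between $2^{\Omega(\sqrt m)}$ and $2^{O(m)}$. For shortest paths the answer is $n^{\Theta(\log n)}$ (Gusfield [1980], Carstensen [1983b], Mulmuley and Shah [2001]), and the lower bound carries over to assignments. Hrubeš and Yehudayoff [2021] proved an upper bound of $2^{O(n)}$ for assignments and asked for the true order of growth. Separators give better bounds on special graphs (Fernández-Baca and Slutzki [1994]), but we know of no earlier subexponential bound for either problem on general graphs.

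We show that the exponent drops to about a square root as soon as either half of the data is small. Figure 1 lists the main cases. The theorems also cover several parameters.

| Problem | Earlier upper bound | This paper | Lower bound | Rounds (this paper) |
|---|---|---|---|---|
| Maximum flow | $n$ | $O(\sqrt m)$ | $\Omega(\sqrt m)$ | $\Theta(\sqrt m/\log m)$ |
| Integer costs, $\Gamma=m^{O(1)}$ | $O(\min(m,n\log m))$ | $O(\sqrt{m\log m})$ | $\Omega(\sqrt m)$ | $O(\sqrt{m/\log m})$ |
| Assignment | $O(n)$ | $O(\sqrt n\log^2n)$ | $\Omega(\log^2n)$ | $O(\sqrt n\log n)$ |
| Integer supplies and capacities, $B=m^{O(1)}$ | $O(\min(m,n\log m))$ | $O(\sqrt{n+m'}\log^2m)$ | $\Omega(\log^2n)$ | $O(\sqrt{n+m'}\log m)$ |

The three middle columns bound the logarithm of the worst-case number of linear pieces. In the first two rows, the algorithm behind the last column returns a minimum cut or optimum potentials, and not a flow.

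FIGURE 1. BREAKPOINTS AND ROUNDS WHEN HALF OF THE DATA IS SMALL

Both upper bounds come from one idea. An optimality certificate consists of inequalities on cuts or cycles, which may involve many arcs. We fix the solution at a few nodes, chosen to serve all scales at once. Each remaining inequality then becomes a sum of *short* expressions with little cancellation, so the leading digits of the short expressions decide it.

If short means at most about $L$ arcs, there are roughly $2^L$ short expressions, and roughly $m/L$ nodes must be fixed. Balancing the two gives the square root. For cuts, the short expressions are the imbalances of small contracted nodes, of the kind formed by Orlin's algorithm.

Our bounds on rounds are not running times on a parallel machine, and Orlin's conjecture for such machines is not settled here. Section 2 makes this distinction precise. Sections 3 and 4 fix notation and prove the lemma on leading digits. Sections 5 and 6 treat small costs and small capacities. Section 7 gives the algorithm, Section 8 the lower bounds, and Section 9 some open questions.

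## 2. On Rounds of Comparisons

We use a version of Valiant's [1975] parallel comparison model. An algorithm with $P$ queries per round obeys two rules.

**R1.** In each round it names at most $P$ affine forms in the real data, with integer coefficients, and learns the sign of each.

**R2.** The queries and the output may be any function of the network, the integer data, the earlier answers and random bits. The output must always be correct.

Consider a machine with $P$ processors that only adds, subtracts and compares the real data. If it runs for $T$ steps, it is such an algorithm with $T$ rounds. Lower bounds on rounds therefore apply to every parallel algorithm that is strongly polynomial in Orlin's sense.

The converse is not available, because R2 charges nothing for choosing the queries. We do not claim that our choices can be made in polynomial time. An upper bound on rounds measures how much of the arithmetic on the real data has to be sequential.

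## 3. Notations and Definitions

Let $G=(N,A)$ have $n$ nodes and $m\ge2$ arcs. Parallel arcs are allowed, but loops and isolated nodes are not, so $n\le2m$. Logarithms are binary. For $z\in\mathbb R^A$ and $X\subseteq N$, the *imbalance* of $X$ is

$$e_z(X)=\sum_{i\in X}b(i)-\sum_{a\text{ leaves }X}z_a+\sum_{a\text{ enters }X}z_a .$$

The minimum cost flow problem is

$$\text{minimize }\sum_{a\in A}c_ax_a\quad\text{subject to}\quad e_x(\{i\})=0\ \ (i\in N),\qquad 0\le x\le u. \tag{1}$$

We work in two settings. In each, $y$ denotes the vector of real data.

**Integer costs.** The vector $c$ is fixed and integral, and $\Gamma=\max(1,\sum_a|c_a|)$. All capacities are finite, and $y=(b,u)$. A *solution* is a vector of node potentials.

**Integer capacities.** The vectors $b$ and $u$ are fixed and integral, except that all but $m'$ capacities are infinite. We let $B$ be the sum of the $|b(i)|$ and the finite $u_a$, or $1$ if that sum is zero. Here $y=c$, and a *solution* is a feasible flow.

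We call $y$ *admissible* if (1) has an optimum. A *$d$-parameter family* is an affine map $\lambda\mapsto y(\lambda)$ on $\mathbb R^d$. Its *complexity* is the least size of a set of solutions that contains an optimum one for every admissible $y(\lambda)$. For $d=1$ this is the number of linear pieces of the optimum value.

We use the standard fact that $H$ affine functions on $\mathbb R^d$ take at most $(2H+1)^d$ sign patterns in $\{-,0,+\}^H$.

## 4. Optimality Conditions

For potentials $\pi$ and an arc $a=(i,j)$, the reduced cost is $\bar c_a=c_a-\pi(i)+\pi(j)$. A feasible flow $x$ and potentials $\pi$ are both optimum exactly when

$$\bar c_a>0\Rightarrow x_a=0,\qquad \bar c_a<0\Rightarrow x_a=u_a. \tag{2}$$

When the capacities are finite, the optimum potentials are the maximizers of the concave function

$$\Phi_y(\pi)=\sum_i b(i)\pi(i)-\sum_a u_a\max(0,-\bar c_a).$$

With integer costs, some maximizer lies in $\{0,\dots,\Gamma\}^N$. To find one, join a new source to every node of an optimum residual network at cost zero, and negate the shortest path distances.

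We shall need to carry inequalities from one data vector to another. Let $\mathcal F$ be a finite set of linear forms in $y$, closed under negation, and let $K$ be a positive integer. The *tests* are the forms

$$Kf-tg,\qquad f,g\in\mathcal F,\quad t\in\{-K,\dots,K\}.$$

There are at most $(2K+1)|\mathcal F|^2$ tests. Two data vectors have the same *type* if every test has the same sign on both. Taking $t=0$ shows that each $f\in\mathcal F$ then has the same sign on both.

**Lemma 1.** *Let $y$ and $y'$ have the same type. Let $f_1,\dots,f_r\in\mathcal F$, $q\ge0$ and $\ell>0$ satisfy*

$$\sum_i f_i(y)\ge q,\qquad |f_i(y)|\le\ell q\ \text{ for all } i,\qquad r\ell\le K.$$

*Then $\sum_i f_i(y')\ge0$.*

**Proof.** If every $f_i(y)$ is zero, so is every $f_i(y')$. Otherwise choose $g=\pm f_j$ with $g(y)=\max_i|f_i(y)|$. Then $0<g(y)\le\ell q$, and so $g(y')>0$.

Put $t_i=\lfloor Kf_i(y)/g(y)\rfloor$. We have $|t_i|\le K$ and $\sum_it_i\ge K/\ell-r\ge0$. The test $Kf_i-t_ig$ is nonnegative at $y$, and hence at $y'$. Summing over $i$ gives $K\sum_if_i(y')\ge g(y')\sum_it_i\ge0$. ■

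## 5. Networks with Small Costs

This section treats integer costs. We fix a positive integer $L$, to be chosen at the end.

### 5.1. Contraction

Let $x$ be an optimum flow for $y$. For $q\ge0$, the *clusters of level $q$* are the node sets of the connected components of the undirected graph formed by the arcs with

$$q<x_a<u_a-q.$$

They correspond to the contracted nodes of a scaling algorithm at scale $q$. Clusters merge as $q$ decreases, so any two clusters, of any levels, are nested or disjoint.

The *volume* of a node set is the number of arc ends in it. A cluster is *light* if its volume is at most $L$, and *heavy* otherwise. The inclusion-minimal heavy clusters are disjoint, so there are at most $2m/L$ of them. A node set that meets each of these meets every heavy cluster of every level.

Take a connected node set $X$ of volume at most $L$. For each arc with exactly one end in $X$, choose $z_a=0$ or $z_a=u_a$. Then $e_z(X)$ is a linear form in $(b,u)$. Let $\mathcal F$ consist of all such forms and their negatives, and let $K=nL$.

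**Lemma 2.** $|\mathcal F|\le2n3^L$.

**Proof.** Start at a node of $X$, and scan the arc ends at the nodes discovered so far in a fixed order. For each one, record which of three cases holds: the other end is in $X$; it is outside and $z_a=0$; or it is outside and $z_a=u_a$. The starting node and at most $L$ records determine the form. ■

### 5.2. Keeping the Potentials Optimum

**Lemma 3.** *Let $y$ and $y'$ be admissible and of the same type. Let $x$ and $\pi$ be optimum for $y$, and let $Q\subseteq N$ meet every heavy cluster of $x$. Then $\Phi_{y'}(\pi+\delta)\le\Phi_{y'}(\pi)$ for every integral $\delta$ that vanishes on $Q$.*

**Proof.** The derivative of $\Phi_y$ at $\pi$ in direction $\delta$ is

$$D_y(\delta)=\sum_ib(i)\delta(i)-\sum_{\substack{a=(i,j)\\ \bar c_a<0}}u_a\,(\delta(i)-\delta(j))-\sum_{\substack{a=(i,j)\\ \bar c_a=0}}u_a\max(0,\delta(i)-\delta(j)).$$

By concavity it suffices to prove $D_{y'}(\delta)\le0$. Write

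$$\delta=\sum_{t\ge1}\mathbf 1_{\{\delta\ge t\}}+\sum_{t\ge1}\left(-\mathbf 1_{\{\delta\le-t\}}\right).$$

Across any one arc, no two summands have differences of opposite sign. Hence $D_{y'}$ is additive over this sum. We may therefore assume that $\delta=\sigma\mathbf 1_Y$, where $\sigma=\pm1$ and $Y\cap Q=\emptyset$.

Call an arc *crossing* if it has exactly one end in $Y$. For a crossing arc $a=(i,j)$, choose $z_a=u_a$ if $\bar c_a<0$, or if $\bar c_a=0$ and $\delta(i)>\delta(j)$. Otherwise choose $z_a=0$. Then $D(\delta)=\sigma e_z(Y)$, as an identity between linear forms in the data.

Now evaluate at $y$. By (2), $z_a=x_a$ on every crossing arc with $\bar c_a\ne0$. On the other crossing arcs, $z_a-x_a$ is zero or has the sign of $\delta(i)-\delta(j)$. Since $e_x(Y)=0$, we obtain

$$-\sigma e_z(Y)=\sum_{a\text{ crossing}}|z_a-x_a|.$$

Call this number $q$. The flow on every crossing arc is within $q$ of a bound, so $Y$ is a union of clusters $X_1,\dots,X_r$ of level $q$. They are all light, because $Y$ avoids $Q$.

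An arc joining two of these clusters also has its flow within $q$ of a bound. Choose such a bound as $z_a$. These arcs cancel when the imbalances are added, which gives the identity of forms

$$-\sigma e_z(Y)=\sum_{k=1}^r-\sigma e_z(X_k).$$

Each summand belongs to $\mathcal F$. At $y$, its absolute value is $|e_z(X_k)-e_x(X_k)|\le Lq$. Lemma 1 applies with $\ell=L$ and $r\le n$, and yields $-D_{y'}(\delta)\ge0$. ■

### 5.3. Counting the Potentials

**Lemma 4.** *For each type there is a list of at most $(3(\Gamma+1))^{2m/L}$ vectors in $\{0,\dots,\Gamma\}^N$ that contains an optimum vector for every admissible $y$ of that type.*

**Proof.** Build the list greedily. While some admissible $y$ of the type has no optimum vector on the list, choose an optimum pair $x,\pi$ for it with $\pi\in\{0,\dots,\Gamma\}^N$, and append $\pi$.

A *code* of this entry is a set of arc ends, one from each minimal heavy cluster of $x$, each labeled with the value of $\pi$ at its node. An entry with $k$ minimal heavy clusters has at least $L^k$ codes.

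No two entries share a code. Suppose that an earlier entry $\pi$ shares one with a later entry $\pi'$, which was added for $y'$. Then $\pi'-\pi$ vanishes on a set that meets every heavy cluster of the earlier entry. By Lemma 3, $\pi$ is optimum for $y'$, so $\pi'$ would not have been added.

There are at most $\binom{2m}{k}(\Gamma+1)^k$ codes of size $k$, and $k\le2m/L$. The length of the list is therefore at most

$$\sum_{k\le2m/L}\binom{2m}{k}\frac{(\Gamma+1)^k}{L^k}\le(\Gamma+1)^{2m/L}\sum_{k\ge0}\frac{(2m/L)^k}{k!}\le(3(\Gamma+1))^{2m/L}.\qquad■$$

**Theorem 1.** *Suppose the costs are fixed integers and the capacities are finite. Then every $d$-parameter family of real supplies and capacities has complexity at most*

$$m^{O(d)}\,2^{O(\sqrt{dm\log(\Gamma+1)})}.$$

**Proof.** By Lemma 2 there are $2^{O(L+\log m)}$ tests, so the family meets $2^{O(dL+d\log m)}$ types. Take the union of their lists, with $L=\lceil\sqrt{m\log(\Gamma+1)/d}\,\rceil$. ■

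**Corollary 1.** *If the capacities in a maximum flow problem are affine in $d$ parameters, then some set of $m^{O(d)}2^{O(\sqrt{dm})}$ cuts contains a minimum $s$–$t$ cut for every parameter value at which the capacities are nonnegative.*

**Proof.** Give each arc cost $0$, and add an arc $(t,s)$ of cost $-1$ and capacity $\sum_au_a$. Then $\Gamma=1$. An optimum $\pi\in\{0,1\}^N$ with $\pi(s)=1$ and $\pi(t)=0$ describes a minimum cut. If any other $\pi\in\{0,1\}^N$ is optimum, the maximum flow has value $\sum_au_a$, and every $s$–$t$ cut is minimum. ■

## 6. Networks with Small Capacities

This section treats integer capacities. We first remove the upper bounds by the usual transformation. A capacitated arc $a=(i,j)$ becomes a new node $k$ of demand $u_a$, with an arc $(i,k)$ of cost $c_a$ and an arc $(j,k)$ of cost $0$, and $b(j)$ is increased by $u_a$.

The new network has $n'=n+m'$ nodes and at most $2m$ arcs. Every admissible cost vector has a *basic* optimum flow. Its support is a forest, and its entries are integers between $0$ and $B$.

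### 6.1. One Deletion for All Scales

Cycles now take the place of cuts, and we need an analogue of the heavy clusters. The next lemma applies the ball growing method of Awerbuch [1985] to a nested sequence of graphs. Charging the smaller side of each split is familiar from decompositions under edge deletions, as in Chechik and Zhang [2020].

**Lemma 5.** *Let $G_1\subseteq\dots\subseteq G_T$ be undirected graphs on one node set. Let the nodes have weights $w(i)\ge1$ with total at most $W$, where $W\ge2$, and let $L\ge2\log W$ be an even integer. There is a node set $Q$ with*

$$w(Q)\le 4W\log^2W/L$$

*such that, for every $t$, any two nodes connected in $G_t-Q$ are at distance at most $L$ in $G_t$.*

The short path is allowed to pass through $Q$.

**Proof.** We maintain $Q$ and a partition of the other nodes. Initially $Q$ is empty and there is one part. We process $t=T,T-1,\dots,1$ in turn.

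Suppose that some part $X$ contains two nodes at distance more than $L$ in $G_t$. Their balls of radius $L/2$ are disjoint, so one of the balls, say the one around $v$, holds at most half the weight of $X$. Let $X_r$ be the set of nodes of $X$ within distance $r$ of $v$ in $G_t$. Since $w(X_0)\ge1$, some $r<L/2$ satisfies

$$w(X_{r+1})\le W^{2/L}\,w(X_r)\le\left(1+\frac{4\log W}{L}\right)w(X_r).$$

Move $X_{r+1}\setminus X_r$ to $Q$, and replace $X$ by the two nonempty parts $X_r$ and $X\setminus X_{r+1}$. Repeat until no part has two nodes at distance more than $L$ in $G_t$.

No edge of $G_t$ joins the two new parts, and hence no edge of a smaller graph does. Thus, for the final $Q$, each component of $G_t-Q$ lies inside one of the parts present at the end of stage $t$. This gives the distance bound.

Charge the weight moved in each split to the nodes of $X_r$, in proportion to their weights. A node is charged only when the weight of its part is at least halved, which happens at most $\log W$ times. The bound on $w(Q)$ follows. ■

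### 6.2. Keeping the Flow Optimum

Put $W=3n'$, and fix an even $L\ge2\log W$. The cost of a closed walk counts forward arcs positively and backward arcs negatively. Let $\mathcal F$ consist of the costs of all closed walks with at most $2L+1$ arcs, and let $K=n'(2L+1)$. Then $|\mathcal F|\le(4m+1)^{2L+1}$, so there are $2^{O(L\log m)}$ tests.

For each admissible $c$, fix a basic optimum flow $x$ and optimum potentials. All reduced costs are nonnegative, and they vanish on the support of $x$. For $q\ge0$, let $G_q$ be the undirected graph of the arcs with $\bar c_a\le q$.

Let $w(i)$ be one plus the degree of $i$ in the support of $x$. The total weight is at most $W$. Let $Q$ be the set that Lemma 5 provides for the finitely many distinct graphs $G_q$.

**Lemma 6.** *Let $c'$ have the same type as $c$. Then $c'\cdot x\le c'\cdot x'$ for every feasible flow $x'$ that agrees with $x$ on all arcs incident to $Q$.*

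**Proof.** The difference $x'-x$ is a nonnegative combination of simple directed cycles that lie in the residual network of $x$ and avoid $Q$. It suffices to prove $c'(Z)\ge0$ for each such cycle $Z$.

Let $q$ be the largest reduced cost, under $c$, of an arc used by $Z$. The arcs that $Z$ uses backward have reduced cost zero, so $c(Z)\ge q$. Moreover, $Z$ lies in one component of $G_q-Q$.

Fix a node $v$ of $Z$. For each node $i$ of $Z$, Lemma 5 gives a path $R_i$ in $G_q$ from $v$ to $i$ with at most $L$ arcs. For each step of $Z$ from $i$ to $j$, form the closed walk that follows $R_i$, takes this step, and returns along $R_j$.

The costs of these walks belong to $\mathcal F$. The paths cancel, so the sum of these forms is the cost of $Z$. Potentials cancel around a closed walk, so each form has absolute value at most $(2L+1)q$ at $c$. Lemma 1, with $\ell=2L+1$ and $r\le n'$, gives $c'(Z)\ge0$. ■

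### 6.3. Counting the Flows

**Lemma 7.** *For each type there is a list of $2^{O(n'\log^2m\,\log(mB)/L)}$ basic flows that contains an optimum flow for every admissible $c$ of that type.*

**Proof.** The *code* of $c$ consists of the nodes of $Q$, together with the pairs $(a,x_a)$ for the support arcs incident to $Q$. It has at most $w(Q)\le4W\log^2W/L$ items, drawn from a set of size at most $n'+2mB$. The number of codes is therefore within the stated bound.

For each code that occurs in the type, choose one cost vector of the type having that code, and list its flow. Now let $c'$ be admissible and of this type, with optimum flow $x'$. The listed flow with the same code agrees with $x'$ on all arcs incident to $Q$. By Lemma 6 it is optimum for $c'$. ■

**Theorem 2.** *Suppose the supplies and finite capacities are fixed integers, and let $1\le d\le n+m'$. Then every $d$-parameter family of real costs has complexity at most*

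$$2^{O(\sqrt{d\,(n+m')\log(mB)}\;\log^{3/2}m)}.$$

**Proof.** The family meets $2^{O(dL\log m)}$ types. Take the union of their lists, with $L$ an even integer of order $\sqrt{n'\log m\,\log(mB)/d}$. Since $d\le n'\le3m$, a large enough constant factor ensures $L\ge2\log W$. ■

**Corollary 2.** *The parametric $n\times n$ assignment problem has at most $2^{O(\sqrt n\log^2n)}$ breakpoints. More generally, for $d\le n$, every linear image in $\mathbb R^d$ of the polytope of $n\times n$ doubly stochastic matrices has at most $2^{O(\sqrt{dn}\log^2n)}$ vertices.*

**Proof.** The network has $2n$ nodes and $n^2$ uncapacitated arcs, and $B=2n$. Linear objectives on $\mathbb R^d$ pull back to a $d$-parameter family of costs. Each vertex of the image is the unique optimum of one such objective. ■

The method of Eisner and Severance [1976] traces a one-parameter value function with a constant number of optimizations per piece. In ordinary sequential terms, the whole function can thus be computed with $2^{O(\sqrt m)}$ arithmetic operations for maximum flow, and $2^{O(\sqrt n\log^2n)}$ for assignment, whatever the size of the numbers.

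## 7. The Parallel Algorithm

### 7.1. Determining Many Signs

The following lemma is the inference method of Kane, Lovett, Moran and Zhang [2017] and Kane, Lovett and Moran [2019], with the queries arranged in rounds. We reproduce their argument in order to count the rounds.

**Lemma 8.** *Let $\mathcal H$ be a nonempty set of integer linear forms in $D$ real variables, with coefficients at most $M\ge1$ in absolute value. All their signs at $y$ can be found in at most $3+\log|\mathcal H|/\log m$ expected rounds. Each round has $O(m^2D^2\log^2(2DM))$ queries, of the form $h$ or $h\pm h'$ with $h,h'\in\mathcal H$.*

**Proof.** To *examine* a collection of forms is to query $h$ and $h\pm h'$ for all its members and pairs of members. A sign is *implied* if it is the same at every point that gives the same answers.

Let $r$ be the least positive integer with $2^r>(4rM+1)^D$, and put $s=D+r+1$. Then $s=O(D\log(2DM))$. We claim that among any $s$ forms of $\mathcal H$, with repetitions allowed, the sign of one is implied by examining the others.

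If more than $D$ of them vanish at $y$, one of these is a linear combination of the other vanishing forms, and the claim holds. Otherwise, after changes of sign and reordering, $r+1$ of them satisfy $0<h_0(y)\le\dots\le h_r(y)$.

Put $g_i=h_i-h_{i-1}$. By the choice of $r$, two distinct subsets of $g_1,\dots,g_r$ have the same sum. Hence $g_p=\sum_{i<p}\alpha_ig_i$ for some $p$, with each $\alpha_i\in\{-1,0,1\}$, and so

$$h_p=h_0+\sum_{i<p}(1+\alpha_i)g_i .$$

Examining $h_0,\dots,h_{p-1}$ therefore implies $h_p>0$. This proves the claim.

It follows that among any $ms$ forms, fewer than $s$ have a sign that is not implied by examining all the others. In each round, examine $ms-1$ independent uniform samples from the forms whose sign is still unknown. By symmetry, a further sample stays unknown with probability less than $1/m$. Some sign is thus unknown after $t$ rounds with probability at most $\min(1,|\mathcal H|m^{-t})$. Summing over $t\ge0$ completes the proof. ■

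### 7.2. The Algorithm

The algorithm for both settings is given in Figure 2.

```
algorithm TYPE-AND-LIST;
begin
    choose L as in Theorem 1 or Theorem 2, with d = 1;
    find the signs of all tests, by Lemma 8;
    let S be the list for the resulting type (Lemma 4 or Lemma 7);
    compare the objective values of all pairs in S, by Lemma 8;
    return a best member of S;
end;
```

FIGURE 2. THE TYPE-AND-LIST ALGORITHM

### 7.3. Accuracy and Complexity of the Algorithm

Part (c) of the next theorem uses only Lemma 8. We include it to show what is possible when neither half of the data is small.

**Theorem 3.** *In the model R1–R2, the following bounds on the expected number of rounds hold for admissible data.*

*(a) With integer costs, real supplies and finite real capacities, optimum potentials can be found in $O(\sqrt{m\log(\Gamma+1)}/\log m)$ rounds of $O(m^4\log^2(m\Gamma))$ queries.*

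*(b) With integer supplies and capacities and real costs, an optimum flow can be found in $O(\sqrt{(n+m')\log m\,\log(mB)})$ rounds of $O(m^4\log^2(mB))$ queries.*

*(c) With all data real and all capacities finite, an optimum basis can be found in $O(\min(n,m/\log m))$ rounds of $O(m^4\log^2m)$ queries.*

**Proof.** In (a) and (b), the list consists of solutions and contains an optimum one, so its best member is optimum. The objective value of each listed solution is a linear form in $y$. These forms and the tests have $O(m)$ variables, and integer coefficients polynomially bounded in $m\Gamma$ or $mB$, respectively.

In (a), the number of tests and the length of the list both have logarithm $O(\sqrt{m\log(\Gamma+1)})$. In (b), both have logarithm $O(\sqrt{n'\log(mB)}\log^{3/2}m)$. Lemma 8 gives the stated bounds.

For (c), there are at most $H=\min((m+1)^n,2^m)$ simple undirected cycles, and at most $H$ maximal forests. First find the signs of all cycle costs. Break ties by adding $\varepsilon^k$ to the cost of the $k$th arc, for a sufficiently small $\varepsilon>0$. This needs no further queries.

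Each maximal forest now has exactly one dual feasible assignment of the other arcs to their bounds. Under that assignment, the flow on each forest arc is a form in $(b,u)$ with coefficients $0,\pm1$. Find the signs of $x_a$ and $u_a-x_a$ for all forests and all their arcs. There are at most $2nH$ such forms.

The perturbed problem has an optimum basis, so some forest is found to be primal feasible. Any such forest satisfies (2) for the original costs as well. Both stages take $O(1+\log H/\log m)$ expected rounds. ■

When $\Gamma$ or $B$, respectively, is polynomial in $m$, each query can be evaluated by $O(\log m)$ parallel steps of addition and subtraction, followed by one comparison.

## 8. Two Pathological Examples

The constructions and the counting argument in this section are essentially known. We give short proofs to show where the upper bounds are tight.

The first example is a version of Carstensen's [1983a].

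**Lemma 9.** *For each $k\ge1$ there is a one-parameter maximum flow problem with $k^2+3k$ arcs in which $2^k$ different cuts each occur as the unique minimum cut.*

**Proof.** Take variables $p_i,p'_i\in\{0,1\}$ for $1\le i\le k$. Put $\omega=2^{k+4}$ and

$$\alpha_i=\lambda-2^{-i}-\sum_{j<i}2^{-j}(1-p'_j),\qquad \beta_i=\lambda-2^{-i}-\sum_{j<i}2^{-j}p_j,$$

$$E=\sum_i\omega^{k-i}(\beta_ip'_i-\alpha_ip_i).$$

Make each variable a node, with value $1$ meaning the source side. Each of the $k(k-1)$ quadratic terms of $E$ has the form $-\gamma vv'$, with a constant $\gamma>0$. Rewrite it as $\gamma v(1-v')-\gamma v$, and represent the first part by an arc $(v,v')$ of capacity $\gamma$.

What remains is a term $g_v(\lambda)v$ for each variable $v$, with $g_v$ affine. Represent it by arcs $(s,v)$ and $(v,t)$ of capacities $M$ and $M+g_v(\lambda)$, where $M$ is a large constant. For $0\le\lambda\le1$ all capacities are nonnegative, and the capacity of a cut is $E+2kM$.

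Let $\tau\in\{0,1\}^k$ and $\lambda=\sum_i\tau_i2^{-i}+2^{-k-1}$. We claim that $p=\tau$, $p'=1-\tau$ is the unique minimizer. In any other assignment, let $i$ be the first index at which it differs. Then $\alpha_i=\beta_i$. This number is at least $2^{-k-1}$ if $\tau_i=1$, and at most $-2^{-k-1}$ if $\tau_i=0$.

Correcting $p_i$ and $p'_i$ therefore lowers the $i$th term by at least $\omega^{k-i}2^{-k-1}$. It leaves the earlier terms unchanged. It changes the later terms by at most $2\omega^{k-i-1}$ in total, which is less than the gain. ■

The second example is the sparse form of Zadeh's [1973] network given by Disser and Skutella [2019].

**Lemma 10.** *For each $k\ge0$ there is a network with $2k+2$ nodes, $4k+1$ arcs and integer data at most $2^k$ in which the minimum cost $\varphi_k(v)$ of sending $v$ units from $s_k$ to $t_k$ has slope $2j$ on $[j,j+1]$, for each integer $0\le j<2^k$.*

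**Proof.** For $k=0$, take one arc $(s_0,t_0)$ of cost $0$ and capacity $1$. For $k\ge1$, let $h=2^{k-1}$ and add four arcs of capacity $h$. The arcs $(s_k,s_{k-1})$ and $(t_{k-1},t_k)$ have cost $0$. The arcs $(s_k,t_{k-1})$ and $(s_{k-1},t_k)$ have cost $2h-1$.

If $w$ units cross the old network, the two costly arcs carry $v-w$ units in total, and the least cost is $\varphi_{k-1}(w)+(2h-1)(v-w)$. The slopes of $\varphi_{k-1}$ are at most $2h-2$, so $w$ should be as large as possible. The largest feasible value is $w=\min(v,2h-v)$.

The slopes on $[0,h]$ are thus unchanged. On $[h+j,h+j+1]$ the slope is $-2(h-j-1)+2(2h-1)=2(h+j)$. ■

Varying the supply $v$ gives $2^k$ pieces. Alternatively, set the supplies to zero and add an arc $(t_k,s_k)$ of capacity $2^k$ and cost $-\lambda$. This gives a family of costs with $2^k+1$ pieces. Hence Theorem 1 cannot be freed of $\Gamma$, nor Theorem 2 of $B$.

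The passage from pieces to rounds below is the linear case of Mulmuley's [1999] argument.

**Theorem 4.** *(a) For $m\ge4$ and $1\le d\le m/\log^2m$, the largest complexity of a $d$-parameter maximum flow problem with $m$ arcs is $2^{\Theta(\sqrt{dm})}$.*

*(b) In the model R1–R2 with $P=m^C$, for any fixed $C\ge5$, the worst-case expected number of rounds is $\Theta(\sqrt m/\log m)$ for a minimum cut with real capacities. It is $\Theta(m/\log m)$ for a feasible minimum cost flow problem with all data real and finite.*

**Proof.** The upper bounds are Corollary 1 and Theorem 3. For the lower bound in (a), take $d$ copies of the network of Lemma 9 with $k=\lfloor\sqrt{m/(4d)}\rfloor$. Let them share $s$ and $t$, and give each copy its own parameter. Then $2^{dk}$ different cuts each occur as the unique minimum.

For (b), take a one-parameter family with $H$ pieces, and mark a point in the interior of each piece. Fix the random bits. The parameter values that produce a given sequence of answers form an interval, and one round divides an interval into at most $2P+1$ intervals.

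On an interval where the algorithm has stopped, its output expresses the optimum value as one affine function of $\lambda$. Such an interval contains at most one marked point. Thus at most $(2P+1)^t$ marked points are finished within $t$ rounds.

Averaging over the marked points and the random bits, some marked point needs $\Omega(\log H/\log P)$ expected rounds. Lemma 9 provides $\log H=\Omega(\sqrt m)$ for minimum cut, and Lemma 10 provides $\log H=\Omega(m)$ for minimum cost flow. ■

## 9. Future Directions

We have shown that the $2^{\Omega(m)}$ breakpoints of Zadeh-type networks require large costs and large capacities together. If either half of the data is fixed, integral and polynomially bounded, the exponent is at most $\sqrt m$ times a polylogarithmic factor. Three questions remain.

**Parallel Computation.** Theorem 3(c) gives the bound conjectured by Orlin, but only as a number of rounds. Lemma 10 shows that $\Omega(n/\log n)$ rounds are necessary. To prove the conjecture itself along these lines, one would have to choose the queries in polylogarithmic time with polynomially many processors. Doing the same for Theorem 3(b) would give a sublinear strongly polynomial parallel algorithm for the assignment problem.

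**The Assignment Problem.** The worst-case number of breakpoints now lies between $n^{\Omega(\log n)}$ and $2^{O(\sqrt n\log^2n)}$. We have no analogue of Lemma 9 for cycles, and do not know which bound is nearer the truth.

**Other Problems.** Sections 5 and 6 treat the cuts and the cycles of a graph, which are the two main building blocks of totally unimodular matrices. It is natural to ask whether a square-root bound holds for all totally unimodular systems with small right-hand sides, and whether one holds for nonbipartite matching.
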